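# The two-step Steffensen's method for nondifferentiable operators: convergence beyond the Newton threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step Steffensen's method with central divided differences is studied for nondifferentiable operators. The semilocal theorem of Amat and Busquier requires the relative jump of the divided differences to be less than 1/2. In any Banach space, this bound is raised to 0.533… when the increments are scaled by the inverse of the initial divided difference. In real Hilbert spaces, a sharp criterion is obtained. If the divided differences are within $(M-m)/2$ of $\frac{M+m}{2}I$ and the increments are $\alpha F(x_n)$, with $0\le\alpha M\le 1/2$, then convergence is guaranteed if and only if $M/m<2+\alpha(M-m)$. For scalar equations this holds for $0\le\alpha M\le1$. The case $\alpha=0$ is the two-step Newton's method.

*Keywords:* Steffensen's method; Central divided differences; Nondifferentiable operators; Semilocal convergence

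## 1. Introduction

We are concerned with the equation
$$F(x)=0,\tag{1}$$
where $F:B\subset X\to X$ and $B$ is an open convex subset of a Banach space $X$. We suppose that $F$ has divided differences, that is, bounded linear operators with $[x,y;F](x-y)=F(x)-F(y)$ for all $x,y\in B$.

Amat and Busquier [1] removed the derivative from the two-step Newton's method [13] by means of the iteration
$$\begin{aligned}\Gamma_n&=[x_n-h_n,x_n+h_n;F],\\ y_{n+1}&=x_n-\Gamma_n^{-1}F(x_n),\\ x_{n+1}&=y_{n+1}-\Gamma_n^{-1}F(y_{n+1}),\end{aligned}\tag{2}$$
with increments $h_n=\alpha_nF(x_n)$ bounded in norm by a tolerance $\tau$. Following Hernández and Rubio [10], they assume
$$\|[x,y;F]-[u,v;F]\|\le\omega(\|x-u\|,\|y-v\|),\qquad x,y,u,v\in B,\tag{3}$$
where $\omega$ is continuous and nondecreasing in both variables. Nondifferentiable operators are allowed because $\omega(0,0)$ may be positive. If $\|\Gamma_0^{-1}\|\le\beta$, the hypotheses of their main theorem force
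$$\beta\omega(0,0)<1/2.\tag{4}$$

Later work on this method and its relatives has introduced centered conditions [2,5], more frozen steps [3], predictors [11] and more general majorants [4]. To our knowledge, these analyses use the divided difference only as an approximation of the neighboring slopes, and none goes past (4) under condition (3). In fact, no theorem for (2) that admits arbitrarily small increments can allow $\beta\omega(0,0)>1/2$ (Example 1). Restrictions of the same type appear for generalized Newton's methods [6,9].

Our aim is to show that increments comparable with the step weaken this restriction. Since $\Gamma_n$ reproduces the mean slope of $F$ between $x_n-h_n$ and $x_n+h_n$, part of the linearization error cancels. In Banach spaces, with suitably scaled increments, this raises the constant in (4) to $0.533\ldots$; we do not know whether this value is optimal. In real Hilbert spaces, under a centered condition and an upper bound on $\alpha_n$, we find the exact threshold. For positive $\alpha_n$ bounded away from zero, it is strictly larger than that of the two-step Newton's method.

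Section 2 describes the cancellation. Section 3 contains the theorem in Banach spaces, and Section 4 the sharp theorem in Hilbert spaces. Examples are given in Section 5.

## 2. Preliminary analysis

In this section and the next we allow $h_n=C_nF(x_n)$, with $C_n$ linear and bounded. The method of [1] is $C_n=\alpha_nI$. The choice $C_n=\Gamma_0^{-1}$, $n\ge1$, is the same method with $\alpha_n=1$, applied to $\Gamma_0^{-1}F(x)=0$. A rescaling of this kind is used for other purposes in [7].

Assume (3), $\|\Gamma_0^{-1}\|\le\beta$ and $\|h_n\|\le\tau$. We write
$$G=\Gamma_0^{-1}F,\quad [x,y]=\Gamma_0^{-1}[x,y;F],\quad A_n=\Gamma_0^{-1}\Gamma_n,\quad w(s,t)=\beta\omega(s+\tau,t+\tau).$$
Then $A_0=I$ and
$$\|[u,v]-A_n\|\le w(\|u-x_n\|,\|v-x_n\|).\tag{5}$$
Let $\sigma\in[1/2,1]$ be such that either $\sigma=1$ or
$$\|I-C_n\Gamma_0\|+\tfrac12\|C_n\Gamma_0\|\le\sigma\quad\text{for all }n\ge1.\tag{6}$$
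Thus $\sigma=1$ is always allowed, and $\sigma=1/2$ is allowed for $C_n=\Gamma_0^{-1}$. If $\Gamma_0=I$ and $C_n=\alpha_nI$ with $\alpha\le\alpha_n\le1$, we may take $\sigma=1-\alpha/2$.

**Lemma 1.** *Let $n\ge1$. Suppose that $x_n\pm h_n,\,y_{n+1}\in B$, $\|I-A_n\|\le\theta<1$ and $\|y_{n+1}-x_n\|\le s$. Then*
$$\|G(y_{n+1})\|\le w(0,s)\Big(\sigma+\frac{\theta}{1-\theta}\Big)\|G(x_n)\|.$$

**Proof.** We drop the indices and put $d=y-x$. Then $Ad=-G(x)$ and $\|d\|\le\|G(x)\|/(1-\theta)$. The case $\sigma=1$ follows from $G(y)=([x,y]-A)d$ and (5).

Assume now (6). Going from $x$ to $y$ through $x-h$, we have
$$G(y)=-Ad-[x-h,x]h+[x-h,y](d+h).$$
Since $2Ah=[x-h,x]h+[x,x+h]h$, this becomes
$$G(y)=\big([x-h,y]-A\big)(d+h)+\tfrac12\big([x,x+h]-[x-h,x]\big)h.$$
By (3), the two differences of operators have norms at most $\beta\omega(0,s+\tau)$ and $\beta\omega(\tau,\tau)$. Both are at most $w(0,s)$. Finally,
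$$h=C\Gamma_0G(x),\qquad d+h=(I-A)d-(I-C\Gamma_0)G(x),$$
so (6) gives $\|d+h\|+\frac12\|h\|\le\big(\sigma+\frac\theta{1-\theta}\big)\|G(x)\|$. □

## 3. A semilocal convergence theorem

We combine Lemma 1 with two ways of locating the iterates. The first is the usual sum of the step lengths. The second adapts the classical invariant ball of the modified Newton's method.

**Theorem 1.** *Let $F$ satisfy (3). Assume that $x_0\pm h_0\in B$, $\|\Gamma_0^{-1}\|\le\beta$, $\|\Gamma_0^{-1}F(x_0)\|\le\eta$, and that $\|h_n\|\le\tau$ whenever $x_n$ is defined. Let $\sigma$ be as in Section 2, and put*
$$\eta_1=w(0,\eta)\eta,\qquad \rho=w(\eta+\eta_1,\eta)\eta_1.$$
*Assume that there is $R>0$ such that:*

1. $\overline{B(x_0,R+\tau)}\subset B$ *and* $\theta:=\beta\omega(R+2\tau,R+2\tau)<1$.
2. $Q:=\lambda_1\lambda_2<1$, *where*
$$s=\frac{\rho}{1-\theta},\qquad\lambda_1=w(0,s)\Big(\sigma+\frac\theta{1-\theta}\Big),\qquad\lambda_2=\frac{w(2s,s)}{1-\theta}.$$
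3. $\displaystyle \eta+\min\Big\{\eta_1+\frac{(1+\lambda_1)s}{1-Q},\ \ w(0,R)R+\theta s\Big\}\le R.$

*Then (2) is well defined, remains in $U=\overline{B(x_0,R)}$ and converges to the only solution $x^*$ of (1) in $U$. Moreover, $\|x_n-x^*\|\le Q^{n-1}s$ for $n\ge1$.*

**Proof.** Either term of the minimum gives $R\ge\eta+\eta_1$. By (5) with $n=0$, we obtain successively
$$\|y_1-x_0\|\le\eta,\qquad\|x_1-y_1\|=\|G(y_1)\|\le\eta_1,\qquad\|G(x_1)\|\le\rho,$$
and $y_1,x_1\in U$. Also, $\lambda_1\le\lambda_2$, so $\lambda_1<1$.

We prove by induction that $x_n\in U$ and $\|G(x_n)\|\le Q^{n-1}\rho$. Assume this up to the index $n$. By (5), $\|I-A_n\|\le\theta$, so $A_n$ is invertible and
$$\|y_{n+1}-x_n\|\le Q^{n-1}s.$$
If $y_{n+1}\in U$, Lemma 1 gives
$$\|x_{n+1}-y_{n+1}\|\le\lambda_1Q^{n-1}s\le s.$$
If also $x_{n+1}\in U$, then (5) gives
$$\|G(x_{n+1})\|=\|([x_{n+1},y_{n+1}]-A_n)(x_{n+1}-y_{n+1})\|\le Q^n\rho.$$

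It remains to check, in turn, that these two points lie in $U$. If the minimum is attained by its first term, it suffices to add the bounds for all the steps taken so far. Otherwise, let $z\in U$ and $z'=z-A_n^{-1}G(z)$, with $\|z'-z\|\le s$. Then
$$z'-x_0=-G(x_0)+(I-[x_0,z])(z-x_0)+(I-A_n)(z'-z),$$
so $\|z'-x_0\|\le\eta+w(0,R)R+\theta s\le R$. This completes the induction.

For $u,v\in U$ we have $\|I-[u,v]\|\le\theta$, and hence
$$(1-\theta)\|u-v\|\le\|G(u)-G(v)\|\le(1+\theta)\|u-v\|.$$
Since $G(x_n)\to0$, the sequence is Cauchy and its limit solves (1). The left inequality also gives the uniqueness and the error bound. □

For $C_n=\Gamma_0^{-1}$, the induction shows that $\|h_n\|\le\tau$ holds automatically for $n\ge1$ if $\tau\ge\rho$.

Theorem 1 contains the theorem of [1], once one constant there is adjusted. That theorem takes $R=\eta/(1-\lambda)$, with $\lambda=m_0/(1-\theta)<1$. The constant is printed as $m_0=w(\eta,0)$, but it is also used to bound $[x_{n+1},y_{n+1}]-A_n$, for which (3) provides $m_0=w(2\eta,\eta)$. With the latter value,
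$$\eta_1\le\lambda\eta,\qquad s\le\lambda^2\eta,\qquad\lambda_1\le\lambda_2\le\lambda.$$
So conditions 2 and 3 hold with $\sigma=1$ and the same $R$.

**Corollary 1.** *For $\eta>0$, conditions 1–3 hold with $R=3\eta$ if $\overline{B(x_0,3\eta+\tau)}\subset B$ and $\theta=\beta\omega(3\eta+2\tau,3\eta+2\tau)<1$ satisfies*
$$\theta^2\big(\theta+(1-\theta)\sigma\big)<(1-\theta)^2.\tag{7}$$
*For $\sigma=1$ this means $\theta<1/2$. For $\sigma=1/2$ it means $\theta<0.533\ldots$, the real root of $t^3-t^2+4t-2$.*

**Proof.** Since $\sigma\ge1/2$, (7) implies $\theta<0.54$. Then $s\le\theta^2\eta/(1-\theta)\le0.64\eta$, and all the values of $w$ involved are at most $\theta$. Hence (7) gives $Q<1$, and $\eta+3\theta\eta+\theta s\le3\eta$. □

In particular, take $\tau=\eta$, $\|h_0\|\le\eta$ and $h_n=\Gamma_0^{-1}F(x_n)$ for $n\ge1$. Then the method converges if $\overline{B(x_0,4\eta)}\subset B$ and $\beta\omega(5\eta,5\eta)\le0.533$.

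There is also a gain for arbitrary increments of norm at most $\tau$.

**Corollary 2.** *Let $\beta\omega(s,t)=\delta+\frac L2(s+t)$ and $L\eta>0$. Conditions 1–3 hold with $\sigma=1$ and $R=5\eta/2$ if $\overline{B(x_0,R+\tau)}\subset B$ and*
$$2\delta+3L(\eta+\tau)\le1.$$

**Proof.** Put $k=L\eta$ and $c=\frac12-\frac12L\tau-k>0$. Then $1-\theta\ge c$ and $w(s,t)\le c-\frac k2+\frac L2(s+t)$. It follows that $\eta_1\le c\eta$, that $w(\eta+\eta_1,\eta)\le c+\frac34k\le\frac12$, and that $s\le\eta/2$. Therefore
$$Q\le\frac{(c-k/4)(c+k/4)}{c^2}<1,\qquad \eta+w(0,R)R+\theta s\le\Big(\frac32+2c+\frac{15}8k\Big)\eta\le R.\quad\square$$

For the same $\omega$, put $u=1-\delta-LR$. The criterion of [1], even as printed, implies
$$L\eta\le(1-\delta-u)(1-\delta/u)\le1-2\sqrt{\delta(1-\delta)}\le(1-2\delta)^2.$$
Thus, for $L\tau$ small compared with $1-2\delta$, the admissible $\eta$ is enlarged by a factor that is unbounded as $\delta\to1/2$.

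## 4. A sharp convergence theorem

In this section $X\ne\{0\}$ is a real Hilbert space and $h_n=\alpha_nF(x_n)$. We assume neither (3) nor a tolerance. For given $0<m<M$, we use only the centered condition
$$\Big\|[x,y;F]-\frac{M+m}2I\Big\|\le\frac{M-m}2.\tag{8}$$
It holds, for instance, for self-adjoint divided differences with spectrum in $[m,M]$, but symmetry is not required. One may first replace $F$ by $A^{-1}F$, for any invertible bounded operator $A$.

Condition (8) allows jumps of size $M-m$, while $\beta\ge1/M$. So (4) can cover this class only if $M/m<2$.

**Theorem 2.** *Let $\bar\alpha=1/(2M)$, or $\bar\alpha=1/M$ if $X=\mathbb R$. Let $0\le\alpha\le\bar\alpha$.*

(a) *Suppose that $\|F(x_0)\|\le m\eta$, that (8) holds for all $x,y\in U=\overline{B(x_0,7\eta)}\subset B$, and that $\alpha\le\alpha_n\le\bar\alpha$ for all $n$. If*
$$\frac Mm<2+\alpha(M-m),\tag{9}$$
*then (2) is well defined, remains in $U$ and converges to the only solution $x^*$ of (1) in $U$. Moreover, $\|x_n-x^*\|\le3\eta\,\kappa^{n-1}$ for $n\ge1$, where $\kappa<1$ depends only on $m/M$ and $\alpha M$.*

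(b) *If (9) fails, then for every $\eta>0$ there are an operator $F$ satisfying (8) on $X$ and a point $x_0$ with $\|F(x_0)\|=m\eta$ such that (2), with $\alpha_n=\alpha$, gives $x_n=x_0$ for all $n$.*

The threshold for $M/m$ is therefore
$$1+\frac{\alpha M+\sqrt{\alpha^2M^2+4}}{2}.$$
It equals $2$ for $\alpha=0$ and $2.280\ldots$ for $\alpha M=1/2$. In the scalar case it reaches $2.618\ldots$ for $\alpha M=1$.

When $M/m>2$, a single substep may increase the residual. We therefore compare $F(y_n)$ with $F(y_{n+1})$, because the two substeps between these points both involve the values of $F$ near $x_n$. The proof combines quadratic inequalities with multipliers, in the manner of [8,12].

**Lemma 2.** *Let $n\ge1$ and $0\le\alpha_n\le1/2$, or $0\le\alpha_n\le1$ if $X=\mathbb R$. Define $q\ge1$ by $\alpha_n=q-1/q$, and let $\mu=1/(1+q)$. Suppose that (8) holds, with $\mu,1$ in place of $m,M$, on a set containing $y_n$, $x_n$, $y_{n+1}$ and the nodes of $\Gamma_{n-1}$ and $\Gamma_n$. Then*
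$$\|F(y_{n+1})\|^2\le\|F(y_n)\|^2-\tfrac1{19}\|(\Gamma_n-\mu I)(x_n-y_{n+1})\|^2.$$

**Proof.** In this proof we write $\alpha=\alpha_n$ and $\delta=1-\mu$, so that
$$\delta=q\mu,\qquad\alpha\delta=q-1,\qquad1/\delta=1+1/q.$$
Let $S=F-\mu I$, $N=\Gamma_n-\mu I$, $f=F(x_n)$ and $h=\alpha f$. We define
$$\begin{aligned}v&=x_n-y_n,& u&=(\Gamma_{n-1}-\mu I)v,& g&=S(x_n-h)-S(y_n),\\ e&=x_n-y_{n+1},& r&=Ne,& g'&=S(x_n-h)-S(y_{n+1}),\end{aligned}$$
$$p=S(x_n)-S(x_n-h),\qquad p'=S(x_n+h)-S(x_n),\qquad b=\delta(v-h)-g.$$

Call a pair $(a,\xi)$ *admissible* if $\|a-\frac\delta2\xi\|\le\frac\delta2\|\xi\|$, or equivalently $\langle a,\delta\xi-a\rangle\ge0$. By (8), the pairs
$$(u,v),\quad(g,v-h),\quad(g',e-h),\quad(p,h),\quad(p',h),\quad(N\xi,\xi)\ \ (\xi\in X)$$
are admissible. From (2) we have
$$-F(y_n)=\mu v+u,\qquad f=\mu e+r,\qquad p+p'=2\alpha Nf.$$
Substitution gives
$$g=f+u-p,\qquad\delta v-u=qf+b-p,\qquad-F(y_n)=f+\frac{b-p}q+\frac u\delta,\tag{10}$$
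$$\delta(e-h)=f-qr,\qquad-F(y_{n+1})=g'+p-r.\tag{11}$$

In Steps 1–4 we assume $\alpha\le1/2$. Then $1\le q\le9/7$ and $1/2\le\delta\le9/16$.

*Step 1: a lower bound for $F(y_n)$.* By (10), the admissibility of $(u,v)$ and of $(g,v-h)$ reads
$$\Big\langle u,f+\frac{b-p}q\Big\rangle\ge0,\qquad\langle f,b\rangle\ge\langle p-u,b\rangle.$$
Squaring the last identity in (10), we obtain
$$\|F(y_n)\|^2\ge\|f\|^2-\frac2q\langle f,p\rangle+Z,\qquad Z=\frac2q\langle p-u,b\rangle+\frac{\|b-p\|^2}{q^2}+\frac{\|u\|^2}{\delta^2}.$$
Minimizing $Z$ in $u$ and in $p$ gives $q^2Z\ge\big(1-\delta^2-(q-1)^2\big)\|b\|^2\ge0$. Hence
$$\|F(y_n)\|^2\ge\|f\|^2-\frac2q\langle f,p\rangle.\tag{12}$$

*Step 2: an upper bound for $F(y_{n+1})$.* By (11), $g'$ lies within $\frac12\|f-qr\|$ of $\frac12(f-qr)$. Therefore
$$\|F(y_{n+1})\|^2\le2\big\|\tfrac12(f-qr)+p-r\big\|^2+\tfrac12\|f-qr\|^2.$$
Put $\Delta=\|F(y_{n+1})\|^2-\|F(y_n)\|^2$. Expanding and subtracting (12),
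$$\Delta\le-2(q+1)\langle f,r\rangle+(q^2+2q+2)\|r\|^2+\frac2\delta\langle f,p\rangle-2(q+2)\langle r,p\rangle+2\|p\|^2.$$
The quadratic form $\Lambda(\xi)=\langle N\xi,\delta\xi-N\xi\rangle$ is nonnegative. Since $f=\mu e+r$ and $\delta\langle e,r\rangle=\Lambda(e)+\|r\|^2$, we get
$$\Delta\le-\frac2\delta\Lambda(e)-\Big(\frac2\delta-q^2\Big)\|r\|^2+\frac2\delta\langle f,p\rangle-2(q+2)\langle r,p\rangle+2\|p\|^2.\tag{13}$$

*Step 3: use of the central difference.* Let $l=Nf$. Put $P=p/\alpha$ and $P'=p'/\alpha$, or $P=P'=l$ if $\alpha=0$. The pairs $(P,f)$ and $(P',f)$ are admissible, and $P+P'=2l$. Hence
$$0\le\langle P,\delta f-P\rangle\le\langle P,\delta f-P\rangle+\langle P',\delta f-P'\rangle=2\Lambda(f)-2\|P-l\|^2.$$
As $2\alpha/\delta^2\le4$, it follows that
$$\frac2\delta\langle f,p\rangle\le\frac{2\alpha}{\delta^2}\|P\|^2+8\Lambda(f)-8\|P-l\|^2.\tag{14}$$

Let $c=1-\delta/2$. Since $l=\mu r+Nr$, we have $\Lambda(r)=\frac{\delta^2}4\|r\|^2-\|l-cr\|^2$. Also $8\mu^2\delta\le1$. Thus
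$$8\Lambda(f)\le16\mu^2\Lambda(e)+16\Lambda(r)\le\frac2\delta\Lambda(e)+4\delta^2\|r\|^2-16\|l-cr\|^2.\tag{15}$$
Moreover, $16\|l-cr\|^2+8\|P-l\|^2\ge\frac{16}3\|P-cr\|^2$. Together with (13)–(15), this yields
$$\Delta\le-a_1\|r\|^2+a_2\langle r,P\rangle-a_3\|P\|^2,$$
where
$$a_1=\frac2\delta-q^2+\frac{16}3-\frac{16}3\delta-\frac83\delta^2,\qquad a_2=\frac{32}3-\frac{16}3\delta-2\alpha(q+2),\qquad a_3=\frac{16}3-\frac{2\alpha}{\delta^2}-2\alpha^2.$$

*Step 4: the coefficients.* Let $t=q-1\in[0,2/7]$. Then $\frac12+\frac7{32}t\le\delta\le\frac12+\frac t4$ and $2/\delta\ge4-2t$. This gives
$$a_1\ge5-6t-\tfrac76t^2\ge5-\tfrac{19}3t=:\hat a_1.$$
Next, $\alpha(q+2)=t(q+3+2/q)$ and $2\sqrt2\le q+2/q\le3$. Hence
$$0<a_2\le8-12.8\,t=:\hat a_2.$$
Finally, $a_3=\frac{16}3-t\psi(q)$, where $\psi(q)=2(q+2+2q^{-1}+2q^{-2}+q^{-3})$. This function is convex, with $\psi(1)=16$ and $\psi(9/7)<13.1$. So $\psi(q)\le16-10t$, and
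$$a_3\ge\tfrac{16}3-16t+10t^2\ge4.7-11t=:\hat a_3>0.$$
Now
$$4\hat a_1\hat a_3-\hat a_2^2\ge30-134.3\,t+114.8\,t^2\ge1,$$
because the middle polynomial decreases on $[0,2/7]$ and equals $1$ at $t=2/7$. Maximizing in $\|P\|$, we conclude that $\Delta\le-\|r\|^2/(4\hat a_3)\le-\|r\|^2/19$.

*Step 5: the case $X=\mathbb R$, $\alpha\le1$.* Here $q^2-q\le1$, so $q<1.62$. If $f=0$, then $r=0$ and $F(y_{n+1})=0$, and there is nothing to prove. Otherwise we divide all the quantities by $f$ and assume $f=1$. A pair $(a,\xi)$ is now admissible when $a$ lies between $0$ and $\delta\xi$. In particular,
$$0\le N\le\delta,\qquad r=\frac N{\mu+N}\in[0,\delta],\qquad0\le p\le\alpha\min\{2N,\delta\}\le q-1\le\frac1q.$$

We claim that $|F(y_n)|\ge1-p/q$. If $v\ge h$, then $u,b\ge0$ and the claim follows from (10). If $v<h$, then $g\le0$, so $u\le p-1<0$ and $\delta v\le u$. Hence $|F(y_n)|\ge|u|/\delta\ge(1-p)/\delta\ge1-p/q$.

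Since $e=1/\Gamma_n\ge1\ge h$, (11) gives $0\le g'\le1-qr$. Therefore
$$|F(y_{n+1})|\le\max\{r-p,\ 1+p-(q+1)r\}.$$
The first entry is at most $1-p/q-r/3$, because $1-r\ge\mu>1/3$. For the second, distinguishing $N\le\delta/2$ and $N\ge\delta/2$ shows that $\min\{2N,\delta\}\le(1+\mu)r$. So $p\le\alpha(1+\mu)r$, and
$$\Big(1-\frac pq\Big)-\big(1+p-(q+1)r\big)=(q+1)r-\frac p\delta\ge\frac{2+q-q^2}{q^2}\,r\ge\frac r3.$$
Thus $|F(y_{n+1})|+r/3\le|F(y_n)|$, which implies the assertion. □

**Proof of Theorem 2.** (a) The iterates do not change if $F$ and $\alpha_n$ are replaced by $F/M$ and $M\alpha_n$. So we assume $M=1$.

Let $k=(1-m)/m$, and define $q_*\ge1$ by $q_*-1/q_*=\alpha$. Condition (9) is equivalent to $k-1/k<\alpha$, that is, to $k<q_*$. Hence
$$k^2<3,\qquad\mu_*:=\frac1{1+q_*}<m.$$

By (8) and the Banach lemma, every divided difference on $U$ has an inverse of norm at most $1/m$. Any two of them differ by at most $1-m$. Consequently, a substep of (2) whose endpoints and nodes lie in $U$ multiplies the norm of the residual by at most $k$. Also,
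$$m\|z-z'\|\le\|F(z)-F(z')\|\le\|z-z'\|,\qquad z,z'\in U.\tag{16}$$
If $z\in U$ and $\|F(z)\|\le3m\eta$, then (16) gives $\|z-x_0\|\le4\eta$. So the nodes $z\pm\alpha_nF(z)$, and the endpoint of a substep starting at $z$, lie in $U$.

In particular, $y_1\in U$ and $\|F(y_1)\|\le km\eta$. Suppose that $y_n$ and all the preceding points and nodes lie in $U$, and that $\|F(y_n)\|\le km\eta$. Then $x_n\in U$ and $\|F(x_n)\|\le k\|F(y_n)\|\le3m\eta$. Hence the nodes of $\Gamma_n$ and the point $y_{n+1}$ lie in $U$.

The number $\mu$ associated with $\alpha_n$ in Lemma 2 satisfies $\mu\le\mu_*<m$. By the triangle inequality, (8) remains true with $\mu$ in place of $m$, so the lemma applies. For $e=x_n-y_{n+1}$ we have
$$\|(\Gamma_n-\mu I)e\|\ge(m-\mu_*)\|e\|,\qquad\|F(y_{n+1})\|\le(1-m)\|e\|\le\|e\|.$$
Therefore
$$\|F(y_{n+1})\|\le\kappa\|F(y_n)\|,\qquad\kappa=\Big(1+\frac{(m-\mu_*)^2}{19}\Big)^{-1/2}<1.$$
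By induction, the method is well defined and $\|F(x_n)\|\le3m\eta\,\kappa^{n-1}$. Convergence, uniqueness and the error bound follow from (16).

(b) Let $\nu=m/(1-\alpha m)$. The failure of (9) is equivalent to $\nu\le M-m$. Hence all the slopes of
$$\varphi(t)=m(t-\eta)+\nu\max\{t-\alpha m\eta,0\}\tag{17}$$
lie in $[m,M]$. Fix a unit vector $e_1$ and define
$$F(te_1+z)=\varphi(t)e_1+mz,\qquad z\perp e_1.$$
As divided differences we take $mI$ on $e_1^\perp$ and those of $\varphi$ on $e_1$, with the left derivative for equal arguments. They satisfy (8).

For $x_0=0$ the nodes are $\pm\alpha m\eta e_1$, so $\Gamma_0=mI$ and $y_1=\eta e_1$. Since $\varphi(\eta)=m\eta$, we obtain $x_1=x_0$, and the iteration repeats. □

## 5. Numerical examples

**Example 1.** We first show the limits of any result under (3). Let $\delta\in(1/2,1)$ and $\alpha\in[0,1]$ satisfy
$$\frac1{1-\delta}\ge2+\alpha\delta.\tag{18}$$
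Take (17) with $m=1-\delta$, $M=1$ and $\eta=1$. To the left of $t_0=1-\delta^{-2}\le-m$, continue it with slope $1$. All the slopes of the resulting function $F$ lie in $[1-\delta,1]$, so (3) holds with $\omega\equiv\delta$.

Choose $x_0<t_0$, and $\alpha_0$ so small that both nodes lie to the left of $t_0$. Then $\Gamma_0=1$, $y_1=1-1/\delta$ and $x_1=0$. With $\alpha_n=\alpha$ for $n\ge1$, the iteration stays at $0$, which is not a solution. Rescaling the variable makes the initial residual and the increments as small as we wish.

For each $\delta>1/2$, (18) holds when $\alpha$ is small. Hence the constant $1/2$ in (4) cannot be raised if arbitrarily small increments are admitted. For $\alpha=1$, (18) holds when $\delta\ge(\sqrt5-1)/2$. So the best constant in Corollary 1 for $\sigma=1/2$ lies between $0.533\ldots$ and $0.618\ldots$.

**Example 2.** In $L^2(0,1)$, consider the Hammerstein operator
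$$F(x)=x+\tfrac38K\phi(x)-g,$$
where $K$ is linear with $\|K\|\le1$, and $\phi:\mathbb R\to\mathbb R$ has Lipschitz constant $1$. The divided differences are $I+\frac38KD$, where $D$ is the multiplication by the pointwise difference quotient of $\phi$, taken as $0$ where the arguments agree.

Thus (8) holds with $m=5/8$ and $M=11/8$. For $\alpha_n=1/3$ we have $\alpha_nM<1/2$, and (9) reads $2.2<2.25$. The method converges from every starting point.

The scalar equation
$$x+\tfrac38|x|-\tfrac{11}8=0,\qquad x^*=1,$$
has the same constants. On any open interval containing $0$ we have $\beta\omega(0,0)\ge6/11$, so (4) fails. The point $x_0=-11/25$ is a fixed point of the two-step Newton's method. It is also a fixed point of (2) with the tolerance $10^{-4}$ used in [1]. Table 1 shows the effect of the larger increment.

**Table 1.** Error $|x_n-x^*|$, $x_0=-11/25$.

| Iteration | Two-step Newton | (2), $\tau=10^{-4}$ | (2), $\alpha_n=1/3$ |
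|---|---|---|---|
| 1 | 1.44 | 1.44 | 0.884 |
| 2 | 1.44 | 1.44 | 0.0519 |
| 3 | 1.44 | 1.44 | 0 |

In conclusion, with increments of a suitable size the two-step Steffensen's method is guaranteed to converge on classes of nondifferentiable operators where the two-step Newton's method can fail. The exact threshold under (3) in Banach spaces remains open. So does the one under (8) for $\alpha M>1/2$ in dimension greater than one.
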